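# Clustering Mixtures of Markov Chains and MDPs at the Optimal Trajectory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kausik, Tan and Tewari recover the labels in a mixture of $K$ Markov decision processes (MDPs) from $\tilde O(K^2S/(f_{min}^2\alpha^3\Delta^8))$ trajectories of length $\tilde O(K^{3/2}t_{mix}/(\alpha^3\Delta^6))$. Under the same assumptions, we show that the minimax length for clustering $N$ trajectories exactly with probability $1-\delta$ is
$$\Theta\Big(\frac{t_{mix}}{\alpha}\log\frac N\delta+\frac1{\alpha\Delta^2}\log\frac N{\alpha\delta}\Big).$$
This holds for every $N\ge2$, and it is attained by a polynomial-time method that knows no model parameter. For models whose differences are spread over many transitions, we give a spectral method whose trade-off between the number and the length of trajectories is optimal up to logarithms for two balanced labels. Finally, beyond a length that does not depend on $N$, we classify within a factor $1+\epsilon$ of the Bayes error. This gives the sharp threshold for exact recovery.

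## 1 Introduction

Sequential data often come from several populations with different dynamics, and the population behind each trajectory is not recorded. Once the trajectories are correctly grouped, each model can be estimated by counting. Long trajectories are usually the scarce resource, so we study the length at which grouping becomes possible.

Three lines of work bear on this question. The first carries the subspace method of Vempala and Wang (2004) to mixed regression (Kong et al., 2020), to linear dynamical systems (Chen and Poor, 2022), and to Markov chains and MDPs (Kausik, Tan and Tewari, 2023). Theorem 1 of the last paper is the guarantee quoted in the abstract. It comes with no lower bound.

The second concerns error rates. Lee, Jedra, Proutière and Yun (2026) prove an instance-dependent lower bound for mixtures of ergodic Markov chains, and analyse spectral clustering followed by a likelihood step. With separation parameters suppressed, they need length $T=\tilde\Omega(\gamma_{ps}^{-1}\max(S^2,\pi_{min}^{-1}))$ and $NT=\tilde\Omega(\gamma_{ps}^{-1}S^2)$. Here $\gamma_{ps}$ is the pseudo-spectral gap and $\pi_{min}$ is the least stationary probability. Their upper and lower bounds leave gaps in both the error and the length.

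The third is distribution testing. Kumar, Pote and Scarlett (2025) nearly determine the cost of clustering i.i.d. sources that can be sampled adaptively. Their algorithm draws many samples from a few chosen sources, which is impossible when every trajectory has the same short length.

*How long must trajectories be for their labels to be recoverable, and when can a learner classify them as well as someone who knows the models?*

### 1.1 Summary of Contributions

**Theorem (Informal).** *Under the assumptions of Kausik et al., length $(t_{mix}+\Delta^{-2})/\alpha$ times one logarithm is necessary and sufficient for exact recovery, for any number of trajectories.*

- This removes the requirement on $N$ and all explicit dependence on $K$, $S$ and $f_{min}$. The bounds match up to universal constants, including the logarithms.
- For models that differ on many transitions, we obtain length $\tilde O\big(t_{mix}(1+(S^2A/N)^{2/3})\big)$, with separation and mixture weights suppressed. This replaces the factor $\max(S^2,\pi_{min}^{-1})$ of Lee et al., and it allows $NT\ll S^2$.
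- We close the gap in the error rate, at a logarithmic cost in the rarest transition probability. We show that this cost is necessary.

## 2 Background and Problem Setup

There are $S$ states and $A$ actions, and Markov chains are the case $A=1$. Label $k\in[K]$ has a weight $f_k\ge f_{min}>0$, an arbitrary starting distribution, a policy $\pi_k(a\mid s)$ and a kernel $P_k(s'\mid s,a)$. All of these are unknown.

We observe $N$ independent trajectories $(s_0,a_0,\dots,s_T)$. Trajectory $n$ has a hidden label $k_n\sim f$, and $\mu_k$ is the law of a trajectory with label $k$. Write $x_t=(s_t,a_t)$ and $z_t=(s_t,a_t,s_{t+1})$. *Exact recovery* means returning the partition of $[N]$ by label. The following assumptions are those of Kausik et al.

**Assumption 1 (Mixing).** Under each label $k$, the chain $(x_t)$ has a stationary distribution $d_k$. From every starting pair, its law after $t_{mix}\ge1$ steps is within total variation distance $1/4$ of $d_k$.

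**Assumption 2 (Model Separation).** For all $k\ne l$, some state-action pair $x$ has $d_k(x),d_l(x)\ge\alpha$ and $\|P_k(\cdot\mid x)-P_l(\cdot\mid x)\|_2\ge\Delta$.

By submultiplicativity (Levin and Peres, 2017, Chapter 4), after $j$ steps the laws of the chain from any two starting distributions satisfy
$$\mathrm{TV}\le2^{-\lfloor j/t_{mix}\rfloor}.\tag{1}$$

Let $Q_k(s,a,s')=d_k(s,a)P_k(s'\mid s,a)$ and $\bar Q=\sum_kf_kQ_k$. Let $M\le S^2A$ be the size of the support of $\bar Q$. Summing over that support, define
$$\Gamma=\min_{k\ne l}\|Q_k-Q_l\|_1,\qquad\chi^2=1\wedge\min_{k\ne l}\sum_z\frac{(Q_k(z)-Q_l(z))^2}{\bar Q(z)}.$$

**Remark 1. Why introduce $\Gamma$ and $\chi$?** If all transition probabilities of the chains are of order $1/S$, then $1/(\alpha\Delta^2)$ is at least of order $S^2$, while $\Gamma$ and $\chi$ may be constants. Assumption 2 sees only one row of the kernel.

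The *Bayes error* is $R^*_T=1-\sum_\tau\max_kf_k\mu_k(\tau)$, where $\tau$ ranges over trajectories. Let $q$ be the smallest nonzero probability among the events "the label is $k$ and $s_0=s$" and "the label is $k$ and the triple $z$ occurs". Transitions of probability zero are allowed.

Throughout, $c$, $C$ and the constants hidden by $\lesssim$ are positive and universal.

## 3 Algorithm

### 3.1 Setup and Notation

Let $b\le T$ be a power of two. *Block $(x,b)$* of a trajectory consists of the next states after visits number $b,\dots,2b-1$ to $x$. The block is *complete* if all these visits occur before time $T$. In that case $\hat P_{n,b}(x)$ is its empirical distribution in trajectory $n$. Set
$$\ell_b=\log\frac{4NT^2}{\delta b^2},\qquad r_b=2\sqrt{\ell_b/b},\qquad L=\log\frac{16NTS^2A}{\delta}.$$

### 3.2 Overview

Algorithm 1 clusters under Assumption 2. Algorithm 2 pools information across trajectories to handle differences that are spread out. Algorithm 3 runs either of them on a pilot sample and classifies the remaining trajectories by likelihood.

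### 3.3 Clustering

**Algorithm 1** (input: $\delta$).

1. Declare $n$ and $n'$ *split* if some block $(x,b)$ is complete in both and $\|\hat P_{n,b}(x)-\hat P_{n',b}(x)\|_2>2r_b$.
2. Join all pairs that are not split, and return the connected components.

**Remark 2. Why is there no projection?** The indicator vector of a next state has total variance at most one, whatever $S$ is. Euclidean estimation of a distribution is therefore dimension-free, a familiar fact in distribution testing (Batu et al., 2013).

### 3.4 Subspace Estimation

**Algorithm 2** (inputs: $K,t_{mix},\delta$).

1. Let $h=1+t_{mix}\lceil2L\rceil$ and keep the triples $z_{h-1},z_{2h-1},\dots$ of each trajectory. Form batches $0,1,2,3$, each with $G=\lfloor T/(4h)\rfloor$ triples per trajectory.
2. Let $\hat Q$ be the pooled empirical distribution of batch 0. Put $w(z)=\hat Q(z)+3L/(NG)$ and $\phi(z)=e_z/\sqrt{w(z)}$, where $e_z$ is a coordinate vector.
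3. For $i=1,2$, let row $n$ of the matrix $Y_i$ be the average of $\phi$ over batch $i$ of trajectory $n$.
4. Let $U\subset\mathbb R^N$ be spanned by eigenvectors for the $K$ largest eigenvalues of $W=(Y_1Y_2^\top+Y_2Y_1^\top)/2$. Put $V=Y_1^\top U$.
5. Divide batch 3 into $\lceil24L\rceil$ equal groups, discarding any remainder. Let $y_{n,j}$ be the projection onto $V$ of the average of $\phi$ over group $j$ of trajectory $n$.
6. Run single linkage with dissimilarity $\operatorname{median}_j\|y_{n,j}-y_{n',j}\|_2$ until $K$ clusters remain.

### 3.5 Model Estimation and Classification

**Algorithm 3** (input: a pilot size $n$).

1. Cluster the first $\min(n,N)$ trajectories.
2. In pilot cluster $k$, count the starts at each $s$ and the occurrences of each $z$. Divide by $n$ to get $\hat c_k(s)$ and $\hat c_k(z)$.
3. Give each remaining trajectory $\tau$ a label that maximizes the following score, with $0/0=0$:
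$$\hat m_k(\tau)=\hat c_k(s_0)\prod_{t<T}\frac{\hat c_k(z_t)}{\sum_{a,s'}\hat c_k(s_t,a,s')}.$$

## 4 Analysis

**Theorem 1 (End-to-End Guarantee).** *Let Assumptions 1 and 2 hold, let $\delta,\epsilon\in(0,1)$, and put*
$$T^*=\frac{t_{mix}}\alpha\log\frac{2N}\delta+\frac1{\alpha\Delta^2}\log\frac{2N}{\alpha\delta}.$$

*(a) For every $N$, if $T\ge CT^*$, then Algorithm 1 achieves exact recovery with probability at least $1-\delta$.*

*(b) If $N\ge2$, $\alpha,\Delta,\delta\le1/16$ and $T<cT^*$, then no method does so on all such mixtures.*

*(c) Suppose that*
$$T\ge C\,\frac{t_{mix}+\Delta^{-2}}\alpha\,\log\frac{2T}{\epsilon\delta q}.$$
*Run Algorithm 3 with the pilot size $n_0$ of Theorem 4, using Algorithm 1 with input $\delta/2$. With probability at least $1-\delta$, the pilot is labelled correctly and every other trajectory has conditional error probability at most $(1+\epsilon)R^*_T$.*

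*Proof.* Parts (a) and (b) are Theorem 2 and Theorem 5(a). In (c) we have $1/\alpha\le T$, so $\log(n_0/(\alpha\delta))\lesssim\log(2T/(\epsilon\delta q))$. Theorem 2 therefore applies to the pilot, and Theorem 4 gives the claim. ∎

### 4.1 Techniques and Proofs

The proof of Theorem 2 uses mixing only to count visits. The next states after successive visits to a pair can be represented as exactly independent draws (Billingsley, 1961). This is why $t_{mix}$ and $\Delta^{-2}$ add rather than multiply. Grouping MDPs by comparing confidence sets appears in Brunskill and Li (2013). Our blocks let the early visits select a pair and the later visits estimate its kernel, so the union bound does not depend on $SA$.

Algorithm 2 uses several known devices. Thinning and the double estimator are used by Kausik et al. Debiased Gram matrices are used by Ndaoud (2022). Frequency weighting is related to the flattening of Diakonikolas and Kane (2016), and the last step is a median of means. When $NT\ll M$, the span of the models need not be learnable. We show that $V$ nevertheless keeps a sufficient fraction of each difference between models.

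Likelihood refinement is used by both Kausik et al. and Lee et al. We obtain the factor $1+\epsilon$ because a pilot can be clustered without error at a length logarithmic in its size.

### 4.2 Clustering

**Theorem 2 (Exact Clustering Guarantee).** *Under Assumptions 1 and 2, Algorithm 1 achieves exact recovery with probability at least $1-\delta$ whenever*
$$T\ge\max\Big\{\frac{20\,t_{mix}}\alpha\log\frac{2N}\delta,\ \frac{2560}{\alpha\Delta^2}\log\frac{40N}{\alpha\delta}\Big\}.$$

### 4.3 Subspace Estimation

**Theorem 3 (Subspace Clustering Guarantee).** *Let Assumption 1 hold, let $\Gamma>0$, and let $N\ge8f_{min}^{-1}\log(8K/\delta)$. Put*
$$\lambda=\frac M{f_{min}N},\qquad\Psi=\min\Big\{\frac{1+\sqrt\lambda}{\Gamma^2}+\frac{\lambda^{2/3}}{\Gamma^{4/3}},\ \frac{1+\lambda^{3/4}}{\chi^2}\Big\}.$$
*If $T\ge CKf_{min}^{-1}t_{mix}L^2\Psi$, then Algorithm 2 achieves exact recovery with probability at least $1-\delta$.*

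**Remark 3. How does this compare with Lee et al.?** Their divergence is $\mathcal D_\pi=\min_{k\ne l}\sum_sd_k(s)\mathrm{KL}(P_k(\cdot\mid s)\|P_l(\cdot\mid s))$. If the ratios $Q_k/Q_l$ are at most $B$, then $\bar Q\le BQ_l$. Since the chi-square divergence dominates KL, the chain rule gives $\chi^2\ge1\wedge(\mathcal D_\pi/B)$. Also $t_{mix}\lesssim\gamma_{ps}^{-1}\log(e/\pi_{min})$ (Paulin, 2015). So for fixed $B$ and $f_{min}$, and $\mathcal D_\pi\le1$, it suffices to have length
$$\tilde O\Big(\frac{1+(S^2/N)^{3/4}}{\gamma_{ps}\mathcal D_\pi}\Big).$$

### 4.4 Model Estimation and Classification

**Theorem 4 (Classification Guarantee).** *Let $\epsilon\in(0,1)$ and*
$$n\ge n_0:=\Big\lceil\frac{1728\,T^3}{\epsilon^2q}\log\frac{8T}{q\delta}\Big\rceil.$$
*Suppose the pilot is clustered exactly with probability at least $1-\delta/2$. Then the following holds with probability at least $1-\delta$ over the pilot, after renaming labels. All pilot labels are correct, and Algorithm 3 misclassifies each remaining trajectory independently, with probability at most $(1+\epsilon)R^*_T$.*

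Either Theorem 2 or Theorem 3 can supply the pilot.

**Corollary 1 (Sharp Threshold).** *Fix a mixture satisfying Assumptions 1 and 2, and let $N,T\to\infty$. Run Algorithm 3 with $n=T^5$, using Algorithm 1 with input $1/(2T)$. Its probability of exact recovery is $e^{-NR^*_T}+o(1)$. No method exceeds this by more than $o(1)$, even if it knows the mixture.*

For Markov chains with positive starting and transition probabilities, Koopmans' (1960) exponent for each pair of labels gives $R^*_T=e^{-(I+o(1))T}$, where
$$I=\min_{k\ne l}\max_{0\le u\le1}-\log\operatorname{spr}\big[P_k(s'\mid s)^uP_l(s'\mid s)^{1-u}\big]_{s,s'}$$
and spr is the spectral radius. Exact recovery then has its threshold at $T=I^{-1}\log N$.

### 4.5 Lower Bounds

**Theorem 5 (Lower Bounds).** *Let $N\ge2$, and consider mixtures of two Markov chains satisfying Assumption 1. In each part, suppose a method achieves exact recovery with probability at least $1-\delta$ on every mixture in the stated class.*

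*(a) Let $\alpha,\Delta\le1/16$ and $\delta\le1/8$. For the class satisfying Assumption 2, we must have $T\gtrsim T^*$.*

*(b) Let $t_{mix}\ge4$, $\Gamma\le c$, $M\ge C$ and $\delta\le1/32$. For the class with equal weights, support size at most $M$ and $\|Q_1-Q_2\|_1\ge\Gamma$, we must have*
$$T\gtrsim t_{mix}\Big(\frac{1+\sqrt{M/N}}{\Gamma^2}+\frac{(M/N)^{2/3}}{\Gamma^{4/3}}\Big).$$

*(c) Let $\alpha,\Delta\le1/16$, $t_{mix}\ge2$, $N\ge t_{mix}/\alpha$ and $\delta\le1/32$. For the class satisfying Assumption 2 with $R^*_T=0$ and $q\ge N^{-5}$, we must have $T\gtrsim\alpha^{-1}(t_{mix}+\Delta^{-2})\log N$.*

Part (b) matches Theorem 3 up to the factor $L^2$. Part (c) shows that the factor $\log(1/q)$ in Theorem 1(c) cannot be removed.

## 5 Discussion

The minimax length under Assumptions 1 and 2 is now known up to constants. Subspace estimation is not needed to attain it. It becomes useful when the models differ slightly on many transitions, because additional trajectories can then make up for short ones.

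### 5.1 Future Work

**Many labels:** We have not shown that the dependence on $K$ and $f_{min}$ in Theorem 3 is optimal. Nor have we proved a lower bound matching its $\chi^2$ branch.

**Adaptivity:** Algorithm 2 needs $K$ and a bound on $t_{mix}$, and the finite-sample pilot size needs a lower bound on $q$. It would be useful to remove these inputs.

## A Proof of Theorem 2

### A.1 Proof of the theorem

Condition on the labels. We use two lemmas, which are proved below.

**Lemma 1.** *If $d_k(x)\ge\alpha$, then a trajectory with label $k$ makes fewer than $\alpha T/5$ visits to $x$ before time $T$ with probability at most $2\exp(-\alpha T/(10t_{mix}))$.*

**Lemma 2.** *With probability at least $1-\delta/2$, every complete block of every trajectory satisfies $\|\hat P_{n,b}(x)-P_{k_n}(\cdot\mid x)\|_2\le r_b$.*

On the event of Lemma 2, no two trajectories with the same label are split.

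For each two trajectories with different labels, fix a pair $x$ from Assumption 2. By Lemma 1 and a union bound, both trajectories visit this pair at least $\alpha T/5$ times, with total failure probability at most $2N^2e^{-\alpha T/(10t_{mix})}\le\delta/2$.

Since $\alpha T\ge10$, there is a power of two $b\in(\alpha T/20,\alpha T/10]$. Block $(x,b)$ is then complete in both trajectories. Moreover $\ell_b\le2\log(40N/(\alpha\delta))$, so
$$(4r_b)^2=\frac{64\ell_b}b<\frac{2560}{\alpha T}\log\frac{40N}{\alpha\delta}\le\Delta^2.$$
The two estimates are at distance at least $\Delta-2r_b>2r_b$, so the trajectories are split. ∎

### A.2 Proof of Lemma 1

We combine the fundamental-matrix formula for hitting times with Kac's moment method. Both are classical; see Aldous and Fill (2002, Chapter 2) for background.

Let $\mathsf P$ be the transition matrix of $(x_t)$ under label $k$, and let $H=\min\{j\ge0:x_j=x\}$. By (1), the series
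$$\psi(y)=\sum_{j\ge0}\big(\mathsf P^j(y,x)-d_k(x)\big)$$
converges, and $\max\psi-\min\psi\le2t_{mix}$. For $y\ne x$ we have $\mathsf P\psi(y)=\psi(y)+d_k(x)$. Optional stopping gives $d_k(x)\,\mathbb E_y[H\wedge J]\le2t_{mix}$ for every $J$. Hence $\mathbb E_yH\le2t_{mix}/\alpha$.

Define $\theta$ by $e^\theta-1=\alpha/(4t_{mix})$, so that $\theta\ge\alpha/(5t_{mix})$. Every integer $R\ge0$ satisfies
$$e^{\theta R}=1+(e^\theta-1)\sum_{j\ge0}\mathbf 1\{R>j\}\,e^{\theta(R-j-1)}.\tag{2}$$

Let $\Phi_J=\max_y\mathbb E_ye^{\theta(H\wedge J)}$. On $\{H>j\}$, the variable $H-j-1$ is the hitting time for the chain restarted at $x_{j+1}$. Applying (2) to $H\wedge J$ and using the Markov property gives
$$\Phi_J\le1+\frac\alpha{4t_{mix}}\cdot\frac{2t_{mix}}\alpha\,\Phi_J.$$
Thus $\Phi_J\le2$ for all $J$, and so $\mathbb E_ye^{\theta H}\le2$.

Now apply (2) to the return time $R$ to $x$, whose mean is $1/d_k(x)\le1/\alpha$. The same argument gives $\mathbb Ee^{\theta R}\le1+1/(2t_{mix})$.

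Let $m=\lceil\alpha T/5\rceil$. The time of the $m$th visit is $H$ plus $m-1$ independent return times. By Markov's inequality, it is at least $T$ with probability at most
$$2\exp\Big(\frac{m-1}{2t_{mix}}-\theta T\Big)\le2\exp\Big(-\frac{\alpha T}{10t_{mix}}\Big).\qquad∎$$

### A.3 Proof of Lemma 2

Generate a trajectory with label $k$ from independent variables $\xi_{x,i}\sim P_k(\cdot\mid x)$, using $\xi_{x,i}$ as the next state after the $i$th visit to $x$. Call $(x,b)$ *bad* if the empirical law of $\xi_{x,b},\dots,\xi_{x,2b-1}$ is at Euclidean distance more than $r_b$ from $P_k(\cdot\mid x)$.

This distance has mean at most $b^{-1/2}$, and changing one variable changes it by at most $\sqrt2/b$. By McDiarmid's inequality, it exceeds $b^{-1/2}+u$ with probability at most $e^{-bu^2}$. Since $\ell_b\ge1$, a block is bad with probability at most $e^{-\ell_b}$.

Call $(x,b)$ *opened* if the $b$th visit to $x$ occurs before time $T$. This event does not depend on $(\xi_{x,i})_{i\ge b}$, so it is independent of badness. At most $T/b$ blocks of size $b$ are opened in a trajectory. The expected number of opened bad blocks in the whole dataset is therefore at most
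$$N\sum_b\frac Tb\cdot\frac{\delta b^2}{4NT^2}\le\frac\delta2,$$
where the sum is over powers of two up to $T$. Every complete block is opened, which proves the lemma. ∎

## B Proof of Theorem 3

Write
$$f=f_{min},\qquad g=G/L,\qquad\eta=\frac1{Ng},\qquad\zeta=\frac1{fg},\qquad\kappa=1+\sqrt{\min(g,\lambda)}.$$
We have $\Psi\ge1/4$. So the hypothesis gives $g\ge\Lambda\Psi$ and $g\ge25$, where $\Lambda=20C_1K/f$ and $C_1\ge1$ can be made as large as needed by increasing $C$. Hidden constants below do not depend on $C_1$. Unmarked norms are Euclidean or operator norms.

### B.1 Independence and weights

Let $N_k$ be the number of trajectories with label $k$. By Chernoff's bound, $Nf_k/2\le N_k\le2Nf_k$ for all $k$, except with probability $2Ke^{-Nf/8}\le\delta/4$. Condition on such labels.

By (1), each retained triple of trajectory $n$ has conditional law within $e^{-L}$ of $Q_{k_n}$, given the earlier retained triples. At a cost of $NTe^{-L}\le\delta/16$ in probability, we may treat all retained triples as independent draws from these laws.

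Let $\tilde Q=N^{-1}\sum_nQ_{k_n}$, so that $\tilde Q\le2\bar Q$. Except with probability $2S^2Ae^{-L}\le\delta/8$, Bernstein's inequality gives, at every $z$,
$$|\hat Q-\tilde Q|\le(2\tilde Q\eta)^{1/2}+2\eta/3\le\tilde Q/2+2\eta.$$
Condition on such a batch 0. Then $\tilde Q/2+\eta\le w\le5(\bar Q+\eta)$. Consequently
$$\frac1w\le Ng,\qquad\sum_n\frac{Q_{k_n}}w\le2N,\qquad\frac{Q_k}w\le\frac4f,\qquad\sum_z\frac{Q_k(z)}{w(z)}\le\min\Big(Ng,\frac{4M}f\Big)\le4N\kappa^2.\tag{3}$$
Under $Q_k$, the vector $\phi$ has mean $\theta_k=Q_k/\sqrt w$ and covariance at most $\operatorname{diag}(Q_k/w)$.

### B.2 Separation after weighting

Let $\gamma=\min_{k\ne l}\|\theta_k-\theta_l\|$. We claim that $g\gamma^2\ge\Lambda\kappa/20$, or equivalently
$$\gamma^2\ge C_1K\kappa\zeta.\tag{4}$$
In both cases below we start from $\|\theta_k-\theta_l\|^2\ge\frac15\sum_z(Q_k-Q_l)^2/(\bar Q+\eta)$.

**The first branch attains $\Psi$.** Cauchy–Schwarz over the support, with $M\eta\le\lambda/g$, gives $\gamma^2\ge\Gamma^2/(5(1+\lambda/g))$. If $g\ge\lambda$, then $g\gamma^2\ge g\Gamma^2/10\ge\Lambda\kappa/10$. If $g<\lambda$, we use $g^{3/2}\ge\Lambda^{3/2}\lambda/\Gamma^2$ to get
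$$g\gamma^2\ge\frac{g^2\Gamma^2}{10\lambda}\ge\frac{\Lambda^{3/2}\sqrt g}{10}\ge\frac{\Lambda\kappa}{20}.$$

**The second branch attains $\Psi$.** Put $a_z=(Q_k(z)-Q_l(z))^2/\bar Q(z)$. Since $|Q_k-Q_l|\le\bar Q/f$, we have $\bar Q(z)\ge f^2a_z$. By Cauchy–Schwarz,
$$\sum_z\frac{(Q_k-Q_l)^2}{\bar Q+\eta}\ge\sum_z\frac{a_z^2}{a_z+\eta/f^2}\ge\frac{\chi^4}{\chi^2+\lambda/(fg)}.$$
Thus $g\gamma^2\ge\frac1{10}\min(g\chi^2,\ fg^2\chi^4/\lambda)$. We have $g\chi^2\ge\Lambda(1+\lambda^{3/4})$ and $f\Lambda\ge1$. So both terms in the minimum are at least $\Lambda\max(1,\sqrt\lambda)\ge\Lambda\kappa/2$. This proves (4).

### B.3 Bounding the noise

Write $Y_i=\Theta+E_i$, where row $n$ of $\Theta$ is $\theta_{k_n}^\top$. Let $\Pi_0$ be the projector onto the span of the $\theta_k$, and let $\sigma^2=N/g$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_j$ be independent centered $p\times p'$ matrices with $\|X_j\|\le b$. If $v$ bounds both $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$, then
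$$\Pr\Big(\Big\|\sum X_j\Big\|\ge u\Big)\le(p+p')\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

Fix a matrix $B$ with $S^2A$ rows and at most $\max(N,S^2A)$ columns. Let $\rho\le\|B\|$ be its largest row norm. Then $E_iB$ is the sum, over the triples $z_{n,j}$ of batch $i$, of
$$X_{n,j}=G^{-1}e_n(\phi(z_{n,j})-\theta_{k_n})^\top B.$$
By (3),
$$\|X_{n,j}\|\le\frac{2\rho\sigma}L,\qquad\Big\|\sum\mathbb EX^\top X\Big\|\le\frac{2\sigma^2\|B\|^2}L,\qquad\Big\|\sum\mathbb EXX^\top\Big\|\le\frac{4\kappa^2\rho^2\sigma^2}L.$$
Hence $\|E_iB\|\lesssim\sigma(\|B\|+\kappa\rho)$, except with probability $e^{-3L}$.

If $B$ is a single column, then $\|\sum\mathbb EXX^\top\|$ is at most its trace, which equals $\sum\mathbb EX^\top X$. In that case the bound improves to $\|E_iB\|\lesssim\sigma\|B\|$.

Apply the column bound to an orthonormal basis of the range of $\Pi_0$ and to each $e_z$. Apply the general bound to $B=I$. For $i=1,2$ we obtain
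$$\|E_i\Pi_0\|\lesssim\sqrt K\sigma,\qquad\max_z\|E_2e_z\|\lesssim\sigma,\qquad\|E_i\|\lesssim\kappa\sigma.\tag{5}$$
Now condition on batch 2 and take $B=E_2^\top$. By (5), $\|B\|\lesssim\kappa\sigma$ and $\rho\lesssim\sigma$. Therefore
$$\|E_1E_2^\top\|\lesssim\kappa\sigma^2.\tag{6}$$
The total failure probability of (5) and (6) is at most $(S^2A+2K+3)e^{-3L}\le\delta/8$.

### B.4 The signal kept by the subspace

For every $u\in\mathbb R^N$,
$$u^\top Wu=\|\Theta^\top u\|^2+\langle\Theta^\top u,\Pi_0(E_1+E_2)^\top u\rangle+u^\top E_1E_2^\top u.$$
By (5) and (6), there is $\beta\lesssim K\kappa\sigma^2$ such that, for all $u$,
$$\big|u^\top Wu-\|\Theta^\top u\|^2\big|\le\tfrac12\|\Theta^\top u\|^2+\beta\|u\|^2.$$
The kernel of $\Theta^\top$ has codimension at most $K$. By the Courant–Fischer theorem, the $(K+1)$th largest eigenvalue of $W$ is at most $\beta$. It follows that
$$\|\Theta^\top u\|^2\le4\beta\|u\|^2\qquad\text{for all }u\perp U.\tag{7}$$

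Fix $k\ne l$ and let $v=\theta_k-\theta_l$. Let $u^*=\mathbf 1_k/N_k-\mathbf 1_l/N_l$, where $\mathbf 1_k$ indicates the trajectories with label $k$. Then $\Theta^\top u^*=v$ and $\sigma^2\|u^*\|^2\le4\zeta$.

Let $u$ be the projection of $u^*$ onto $U$. The space $V$ contains
$$y=Y_1^\top u=v-\Theta^\top(u^*-u)+E_1^\top u.$$
By (5) and (7),
$$\|\Theta^\top(u^*-u)\|^2\lesssim K\kappa\zeta,\qquad\|\Pi_0E_1^\top u\|^2\lesssim K\zeta,\qquad\|E_1^\top u\|^2\lesssim\kappa^2\zeta.$$
These come from operator-norm bounds, so they hold although $u$ depends on $E_1$.

For large $C_1$, (4) makes the first two norms at most $\gamma/4$. Since $\Pi_0v=v$, we get $\langle y,v\rangle\ge\|v\|^2/2$ and $\|y\|^2\lesssim\|v\|^2+\kappa^2\zeta$. Let $\Pi_V$ be the projector onto $V$. Using (4) again,
$$\|\Pi_Vv\|^2\ge\frac{\langle y,v\rangle^2}{\|y\|^2}\gtrsim\min\Big(\gamma^2,\frac{\gamma^4}{\kappa^2\zeta}\Big)\ge C_1K\zeta.\tag{8}$$

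### B.5 Combining the bounds

Batch 3 is independent of $V$, and each of its groups has at least $g/50$ triples per trajectory. Since $\dim V\le K$, (3) gives
$$\mathbb E\|y_{n,j}-\Pi_V\theta_{k_n}\|^2\le200K\zeta.$$
Put $r^2=1600K\zeta$. By Markov's inequality, $\|y_{n,j}-y_{n',j}\|$ is within $2r$ of $\|\Pi_V(\theta_{k_n}-\theta_{k_{n'}})\|$ with probability at least $3/4$, independently over $j$. By Hoeffding's inequality, all the medians have this accuracy, except with probability $N^2e^{-3L}\le\delta/8$.

For large $C_1$, (8) gives $\|\Pi_Vv\|>4r$. Dissimilarities are then at most $2r$ within a label and greater than $2r$ between labels. All $K$ labels occur, so single linkage returns the true partition. The failure probabilities sum to less than $\delta$. ∎

## C Proofs of Theorem 4 and Corollary 1

### C.1 Proof of the theorem

If $N\le n$, there is nothing to classify, so assume $N>n$. Consider the statistics $\hat c_k$ computed with the true labels, and let $c_k$ be their expectations. When the pilot is clustered exactly, these are the algorithm's statistics up to renaming.

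The probabilities that define $q$ sum to at most $T+1$. So at most $2T/q$ of the expectations are nonzero, and each nonzero one is at least $q$. Each statistic averages $n$ independent variables in $[0,T]$.

Put $\eta=\epsilon/(24T)$. By Chernoff's bound, every statistic lies within a factor $1\pm\eta$ of its mean, except with probability
$$\frac{4T}q\exp\Big(-\frac{\eta^2nq}{3T}\Big)\le\frac\delta2.$$
This includes the statistics of mean zero, which vanish almost surely.

Replacing $\hat c_k$ by $c_k$ in the score gives exactly $m_k(\tau):=f_k\mu_k(\tau)$. Indeed, each ratio with a nonzero denominator equals $\pi_k(a_t\mid s_t)P_k(s_{t+1}\mid x_t)$, and a zero denominator forces $\mu_k(\tau)=0$.

The score has $2T+1$ factors, and the logarithm of each changes by at most $2\eta$. Hence $e^{-\epsilon/4}m_k\le\hat m_k\le e^{\epsilon/4}m_k$ for every $\tau$. The chosen label $\hat k$ and a Bayes label $k^*$ therefore satisfy $m_{k^*}\le(1+\epsilon)m_{\hat k}$. It follows that
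$$\sum_{k\ne\hat k}m_k(\tau)\le(1+\epsilon)\sum_{k\ne k^*}m_k(\tau).$$
Summing over $\tau$ bounds the error probability by $(1+\epsilon)R^*_T$. The remaining trajectories are independent of the pilot and of each other. ∎

### C.2 Proof of the corollary

The empirical triple frequencies of a trajectory converge to $Q_{k_n}$, and the $Q_k$ are distinct. Thus $R^*_T\to0$. The finitely many probabilities that define $q$ are nondecreasing in $T$, so $q$ stays bounded away from zero.

For large $T$, Theorems 2 and 4 therefore apply with $\epsilon=T^{-1/2}$ and $\delta=1/T$. The probability of exact recovery is at least
$$(1-1/T)\big(1-(1+\epsilon)R^*_T\big)^N=e^{-NR^*_T}-o(1).$$

For the converse, reveal the mixture and the first $j$ labels. If all $K$ labels occur among these, a correct partition determines the other $N-j$ labels. The best probability of guessing all of those is $(1-R^*_T)^{N-j}$. So every method succeeds with probability at most
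$$(1-R^*_T)^{N-j}+K(1-f_{min})^j.$$
Let $j\to\infty$ slowly enough that $j\le N$ and $jR^*_T\to0$. ∎

## D Proof of Theorem 5

Write $t=t_{mix}$.

**Lemma 3.** *Consider two labels of equal weight whose overlap $\omega=\sum_\tau\min(\mu_1(\tau),\mu_2(\tau))$ is at least $\frac12e^{-aT}$. If $N\ge2$ and exact recovery fails with probability at most $\delta\le1/8$, then $aT\ge\frac13\log(N/\delta)$.*

*Proof.* Generate each trajectory by *erasing* it with probability $\omega$, independently of its label. An erased trajectory is drawn from $\min(\mu_1,\mu_2)/\omega$. Any other is drawn from the normalized remainder of its own law.

Given the data, the erasures and all other labels, the label of the first erased trajectory is uniform. Flipping that label changes the partition. Therefore $\delta\ge\frac12(1-(1-\omega)^N)$, which gives $N\omega\le-\log(1-2\delta)\le3\delta$. Since $N/\delta\ge16$, we conclude that $aT\ge\log(N/(6\delta))\ge\frac13\log(N/\delta)$. ∎

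### D.1 Proof of part (a)

**1. The mixing term.** Let $t\ge4$. Use the states $0,+,-$, arranged in the groups $\{0\}$ and $\{+,-\}$, and start at $0$. At each step, keep the current group with probability $1-2/t$. Otherwise redraw it, choosing $\{+,-\}$ with probability $4\alpha$. Whenever the resulting group is $\{+,-\}$, draw a fresh sign. It is $+$ with probability $3/4$ under label 1 and $1/4$ under label 2.

A redraw makes the chain stationary, and $(1-2/t)^t<1/4$, so Assumption 1 holds. The state $+$ has stationary mass at least $\alpha$ under both labels. Its two rows are at distance at least $1/(2\sqrt2)\ge\Delta$, so Assumption 2 holds.

Both chains stay at $0$ throughout with probability $(1-8\alpha/t)^T\ge e^{-16\alpha T/t}$. Lemma 3 gives $T\gtrsim(t/\alpha)\log(N/\delta)$. For $t<4$, this bound follows from the next step.

**2. The separation term.** Let $J=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$. Use the states $[J]\cup\{+,-\}$ and start at $+$. From any state, chain $0$ moves to each $i\in[J]$ with probability $1/(2J)$ and to each sign with probability $1/4$. Chain $j\in[J]$ differs only at state $j$, where the signs have probabilities $1/4\pm\Delta$.

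Any two rows are within total variation distance $\Delta$, so these chains satisfy Assumption 1 with one step. Chains $0$ and $j$ satisfy Assumption 2 at state $j$.

If the two signs are merged, the path is i.i.d. with the same law under all the chains. Given the merged path, the signs are independent. They are fair, except that under chain $j$ the $V_j$ signs that directly follow state $j$ have probabilities $1/2\pm2\Delta$. Also $\mathbb EV_j\le T/(4J)\le\alpha T$.

The Hellinger affinity $\beta$ between a fair sign and a biased sign satisfies
$$\beta^2=\tfrac12\big(1+\sqrt{1-16\Delta^2}\big)\ge e^{-16\Delta^2}.$$
By Le Cam's and Jensen's inequalities, chains $0$ and $j$ have overlap
$$\omega\ge\tfrac12(\mathbb E\beta^{V_j})^2\ge\tfrac12e^{-16\alpha\Delta^2T}.$$
Lemma 3 gives $T\gtrsim\log(N/\delta)/(\alpha\Delta^2)$.

**3. The term $\log(1/\alpha)$.** Keep these chains, with trajectory laws $\mu_0,\dots,\mu_J$, and let $D_j=\mu_j/\mu_0$. Conditioning on the merged path shows that $\mathbb E_0D_iD_j=1$ for distinct $i,j\in[J]$. Since $V_j$ is dominated by a $\mathrm{Bin}(T,1/(2J))$ variable,
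$$\mathbb E_0D_j^2=\mathbb E(1+16\Delta^2)^{V_j}\le e^{32\alpha\Delta^2T}.$$

Suppose that $32\alpha\Delta^2T\le\log J$. Then $J^{-1}\sum_jD_j$ has variance less than one under $\mu_0$. So $\bar\mu=J^{-1}\sum_{j\ge1}\mu_j$ satisfies $\mathrm{TV}(\bar\mu,\mu_0)<1/2$.

Choose $j$ uniformly, and mix chains $0$ and $j$ with weights $1-1/N$ and $1/N$. The events "no trajectory comes from chain $j$" and "exactly one does" each have probability at least $1/4$, and they give different partitions. Averaged over $j$, their data laws are within $\mathrm{TV}(\bar\mu,\mu_0)$ of each other. Every method therefore fails with probability greater than $1/8$, a contradiction.

Since $J\ge\alpha^{-1/2}$, we obtain $T\gtrsim\log(1/\alpha)/(\alpha\Delta^2)$. The three bounds together prove (a). ∎

### D.2 Proof of part (b)

We reduce from likelihood-free hypothesis testing, as Kumar et al. do for i.i.d. sources. In that problem a test receives $n$ samples from each of two unknown distributions $\nu_1,\nu_2$ on $[J]$, and $m\le n$ further samples from one of them.

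We use the following lower bound (Gerber and Polyanskiy, 2024; Gerber et al., 2023, Table 2; see also Kumar et al., Lemma 7). Let $\Gamma\le c$ and $J\ge C$. Suppose the test identifies the source of the further samples with probability at least $0.9$ whenever $\mathrm{TV}(\nu_1,\nu_2)\ge\Gamma$. Then
$$m\gtrsim\Gamma^{-2},\qquad nm\gtrsim J\Gamma^{-4},\qquad n^2m\gtrsim J^2\Gamma^{-4}.\tag{9}$$

Take $J=\lfloor(M-1)/3\rfloor$. Define chain $k$ on $\{0\}\cup[J]$, started at $0$. At each step it makes one of three moves:

- With probability $2/t$, it goes to $0$.
- With probability $2/t$, it goes to a draw from $\nu_k$ if it is at $0$, and otherwise stays.
- With the remaining probability, it stays.

Copies that use the same moves coalesce at the first move of the first kind, so Assumption 1 holds. The stationary law puts mass $1/2$ at $0$ and $\nu_k/2$ on $[J]$. Hence $\|Q_1-Q_2\|_1\ge\mathrm{TV}(\nu_1,\nu_2)\ge\Gamma$. At most $3J+1\le M$ triples occur. A trajectory uses at most $2T/t$ draws in expectation.

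Set $m=\lceil200T/t\rceil$ and $n=Nm$. Simulate $N-1$ trajectories with uniform random labels from the two reference samples. Simulate trajectory $N$ from the further samples. By Markov's inequality, one of the three supplies runs out with probability at most $0.03$.

Run the clustering method. Report the label of trajectory 1 if it shares a cluster with trajectory $N$, and report the other label otherwise. Under either hypothesis, the error probability is at most $2\delta+0.03<0.1$. By (9),
$$m\gtrsim\Gamma^{-2}\big(1+\sqrt{M/N}\big)+\Gamma^{-4/3}(M/N)^{2/3}.$$
For small $c$ this forces $m\ge2$. Then $T\ge tm/400$, which proves (b). ∎

### D.3 Proof of part (c)

Take an equal-weight mixture from Step 1 or Step 2 of Section D.1, built with mixing parameter $t-1$. Add $16N^2$ new states, each of which moves deterministically to the old starting state. Split the new states into two halves, and let label $k$ start uniformly in half $k$.

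Assumptions 1 and 2 hold with parameters $t,\alpha,\Delta$. The first state determines the label, so $R^*_T=0$. Every old state is reachable from the old starting state in one step, and all nonzero transition probabilities are at least $\alpha/t$. Therefore $q\ge(\alpha/t)^2/(16N^2)\ge N^{-5}$.

Now choose the split uniformly at random. For every label vector, the $N$ starting states are distinct except with probability $1/16$. Given that they are distinct, symmetry makes them a uniform ordered tuple of distinct new states.

We can prefix such a tuple to data from the old mixture without knowing the labels. A method with failure probability at most $1/32$ on the new class thus yields a method for the old mixture, at length $T-1$, with failure probability at most $1/32+1/16<1/8$. Steps 1 and 2 of Section D.1 now give the claim. ∎
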